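\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{condition}{Condition}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\bbC}{\mathbb{C}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\herm}{^{\mathsf{H}}}
\newcommand{\trans}{^{\mathsf{T}}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ddt}{\tfrac{\mathrm{d}}{\mathrm{d}t}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\title{An Elementary Proof of an Almost Global Stability Criterion for Complex Droop Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This letter gives a short proof of the stability theorem of He, H\"aberle, Suboti\'c, and D\"orfler for static networks of converters under complex droop control. The theorem states that a possibly drooped synchronous steady state is almost globally asymptotically stable. It assumes that the voltage setpoints match the dominant linear mode, that this mode has limited phase and amplitude spread, that the steady-state amplitudes are positive, and that the network connectivity outweighs the loading and the voltage gain. The original proof uses a weighted composite Lyapunov function and several results from earlier papers. Under the same conditions, we use the monotonicity of the cubic term, the sign of one scalar derivative, and a comparison of two trajectories near the origin. The proof is self-contained and needs neither a composite Lyapunov function, nor an invariance principle, nor an invariant manifold theorem.
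\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{power} grid fed only by converters relies on their controllers to agree on a frequency and to sustain the voltage. Dispatchable virtual oscillator control (dVOC), which is equivalent to complex droop control \cite{He-sync}, is notable because it can be certified to do both from almost every initial state.

Colombino \emph{et al.} \cite{Colombino} obtained such a certificate for nominal steady states of networks with a uniform $r/\ell$ ratio, using a regulator that is affine in the voltage amplitude. Gro\ss{} \emph{et al.} \cite{Gross} treated the quadratic regulator considered here by means of a composite Lyapunov function. He \emph{et al.} \cite[Thm.~2]{He} adapted that function to drooped steady states and non-uniform networks, assuming consistent voltage setpoints and sufficient connectivity. Theirs is the only proof of this theorem that we know of. It adds a quadratic synchronization error to a weighted sum of $N$ quartic amplitude errors, and it chooses the weight so that a Schur complement absorbs the cross terms. Four further ingredients are imported: a bound on the linear term from \cite{He-sync}, and, from \cite{Gross}, a bound on the cubic term, a Lyapunov theorem for almost global stability, and the fact that the origin attracts only a null set. The last fact is usually deduced from a general theorem on linearly unstable equilibria (see, e.g., \cite{Subotic}), which rests on center-stable manifolds \cite{Shub}.

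In this letter, we prove \cite[Thm.~2]{He}, with its conditions and constants unchanged, without citing any of these results. First, the distance to the synchronous subspace decays. Second, the squared norm of the voltage vector obeys a logistic equation, up to an error bounded by a multiple of that distance. Its phase line gives Lyapunov stability and shows that every trajectory tends to the steady state or to the origin. Third, the initial states that stay near the origin meet each translate of the synchronous subspace at most once, so they form a null set.

The individual ideas have precedents. Treating synchronization before amplitudes follows \cite{Colombino}; see \cite{Panteley} for a similar splitting in general networks. The first step is contraction toward an invariant subspace in the sense of Pham and Slotine \cite{Pham}. Its conclusion is implicit in \cite{Gross,He}, and a version for identical Stuart--Landau oscillators is \cite[Thm.~3]{Duteil}. A monotonicity inequality for the cubic term is also used for a single grid-connected converter in \cite{He-grid}. The third step applies an indefinite quadratic form to differences of solutions, which is the classical cone argument; cf.\ \cite{Smith,Shub}. Our contribution is to combine these ideas into a short and complete proof.

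Section~\ref{sec:model} sets up the model, and Section~\ref{sec:analysis} proves the theorem, with two inequalities verified in the Appendix. Section~\ref{sec:case} gives an example, and Section~\ref{sec:conclusion} a summary.

\textit{Notation:} We write $j=\sqrt{-1}$, and $(\cdot)\trans$ and $(\cdot)\herm$ for the transpose and the conjugate transpose. Vector norms are Euclidean, matrix norms are induced, and $\norm{v}_{\calT}$ is the distance from $v$ to a set $\calT$. The all-ones vector is $\mathbf 1$. Derivatives and Lebesgue measure on $\bbC^N$ are those of $\mathbb R^{2N}$.

\section{Modeling and Problem Statement}
\label{sec:model}

\subsection{Network and Converter Dynamics}

The model is that of \cite{He}. There are $N\ge2$ converters with complex voltages $v=(v_1,\dots,v_N)\trans$. They are coupled through an admittance matrix $Y\in\bbC^{N\times N}$ with $Y\trans=Y$ and $Y\mathbf 1=0$. Converter $k$ has power setpoints $p_k^\star,q_k^\star$ and a voltage setpoint $v_k^\star>0$. Let $K$ be the diagonal matrix with entries $K_k\coloneqq(p_k^\star-jq_k^\star)/v_k^{\star2}$. With nominal frequency $\omega_0$, gains $\eta,\alpha>0$, and rotation angle $\varphi\in[0,\pi/2]$, the closed loop is
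\begin{equation*}
 \dot v_k=(Av)_k+\eta\alpha\Bigl(1-\frac{|v_k|^2}{v_k^{\star2}}\Bigr)v_k,
 \qquad A\coloneqq j\omega_0I+\eta e^{j\varphi}(K-Y).
\end{equation*}
Separating linear and cubic terms, we write it as
\begin{equation}
\label{eq:system}
 \dot v=f(v)\coloneqq Bv-g(v),\qquad
 B\coloneqq A+\eta\alpha I,\qquad
 g_k(v)\coloneqq\eta\alpha\frac{|v_k|^2v_k}{v_k^{\star2}}.
\end{equation}

\subsection{The Stability Problem}

Since the origin is an equilibrium of \eqref{eq:system}, no operating state can attract every trajectory. The appropriate goal is the following.

\begin{definition}
A compact set $\calT$ is \emph{almost globally asymptotically stable} if (i) for each $\varepsilon>0$, all trajectories starting sufficiently close to $\calT$ satisfy $\norm{v(t)}_{\calT}<\varepsilon$ for all $t\ge0$, and (ii) $\norm{v(t)}_{\calT}\to0$ for all $v(0)$ outside a Lebesgue null set.
\end{definition}

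\section{Stability Analysis}
\label{sec:analysis}

\subsection{The Synchronous Subspace}

Let $\lambda_1$ be the eigenvalue of $A$ with the largest real part, assumed unique and simple as in \cite{He}, and let $\phi$ be an associated eigenvector. The synchronous subspace is $\calS\coloneqq\{z\phi: z\in\bbC\}$. We denote by $P$ the orthogonal projector onto $\calS^\perp$, so that $\norm{Pv}$ is the distance from $v$ to $\calS$.

\begin{condition}
\label{cond:spread}
The entries $\phi_k=|\phi_k|e^{j\theta_k}$ are nonzero. For some $\bar\delta\in[0,\pi/2)$ and $\bar\gamma\in(0,1)$, they satisfy $|\theta_k-\theta_l|\le\bar\delta$ and $\bigl||\phi_k|/|\phi_l|-1\bigr|\le\bar\gamma$ for all $k,l$.
\end{condition}

In \cite[Condition~1]{He}, these bounds are required of every synchronous state. We need them only for $\phi$.

\subsection{The Non-Nominal Synchronous Steady State}

The next condition is \cite[Condition~2]{He}, together with the positivity assumption made there to define the steady state.

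\begin{condition}
\label{cond:setpoints}
The setpoints satisfy $v_l^\star/v_k^\star=|\phi_l|/|\phi_k|$ for all $k,l$, and $\rho\coloneqq1+\re(\lambda_1)/(\eta\alpha)>0$.
\end{condition}

The set of synchronous steady states is
\begin{equation*}
 \calT\coloneqq\{v\in\calS: |v_k|=v_k^\star\sqrt\rho\ \text{ for all }k\}.
\end{equation*}
By the two conditions, the phases $\theta_k$ lie in an interval of length $\bar\delta$, and the moduli $|\phi_k|$ are proportional to the setpoints. After multiplying $\phi$ by a complex constant, we may therefore assume
\begin{equation}
\label{eq:normal}
 |\phi_k|=v_k^\star,\qquad|\theta_k|\le\bar\delta/2<\pi/4\qquad\text{for all }k.
\end{equation}
We measure the overall voltage level by the scalar $s\coloneqq\norm v^2/\norm\phi^2$.

\begin{proposition}
\label{prop:S}
Under Conditions~\ref{cond:spread} and~\ref{cond:setpoints}, we have $\calT=\{v: Pv=0,\ s=\rho\}$ and
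\begin{equation}
\label{eq:onS}
 f(v)=\bigl(j\im\lambda_1+\eta\alpha(\rho-s)\bigr)v\qquad\text{for }v\in\calS.
\end{equation}
\end{proposition}

\begin{proof}
For $v\in\calS$, \eqref{eq:normal} gives $|v_k|^2=s\,v_k^{\star2}$. This identifies $\calT$ and shows $g(v)=\eta\alpha sv$, while $Bv=(\lambda_1+\eta\alpha)v$.
\end{proof}

In particular, $\norm v_{\calT}\to0$ if and only if $Pv\to0$ and $s\to\rho$.

\subsection{Stability Condition and Main Result}

Let $L\coloneqq\re(e^{j\varphi}Y)$, taken entrywise, and let $\lambda_2(L)$ be its algebraic connectivity, i.e., its second smallest eigenvalue.\footnote{In \cite{He}, $\lambda_2$ is identified as the algebraic connectivity but is once called the ``second largest'' eigenvalue. The second smallest is meant, as in \cite[Condition~2]{Gross}; see also Section~\ref{sec:case}.} The last condition is the inequality of \cite[Condition~3]{He}, which implies the inequality in \cite[Condition~1]{He}.

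\begin{condition}
\label{cond:margin}
We have $\lambda_2(L)>0$ and
\begin{equation*}
 c\coloneqq\tfrac{1+\cos\bar\delta}{2}(1-\bar\gamma)^2\lambda_2(L)-\max_k\re(e^{j\varphi}K_k)-\alpha>0.
\end{equation*}
\end{condition}

\begin{theorem}[{He \emph{et al.} \cite[Thm.~2]{He}}]
\label{thm:main}
Under Conditions~\ref{cond:spread}--\ref{cond:margin}, the set $\calT$ is almost globally asymptotically stable for \eqref{eq:system}.
\end{theorem}

\begin{proof}
In $\frac12\ddt\norm v^2=\re(v\herm Bv)-\eta\alpha\sum_k|v_k|^4/v_k^{\star2}$, the quartic term dominates for large $\norm v$. Hence every sufficiently large closed ball centered at the origin is forward invariant, and solutions exist for all $t\ge0$.

\emph{Step 1: The distance to $\calS$ decays.} Write $v=w+u$ with $w\in\calS$ and $u=Pv$. By \eqref{eq:onS}, $f(w)$ is orthogonal to $u$. Lemmas~\ref{lem:cubic} and~\ref{lem:linear} in the Appendix then give
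\begin{equation}
\label{eq:decay}
 \tfrac12\ddt\norm u^2=\re\bigl[u\herm(f(v)-f(w))\bigr]\le\re(u\herm Bu)\le-\eta c\norm u^2 .
\end{equation}
Thus $\norm{Pv(t)}$ is nonincreasing and tends to zero.

\emph{Step 2: The set $\calT$ is stable, and every trajectory tends to $\calT$ or to $0$.} Take a forward invariant ball $\calB$ as above, with $\calT$ in its interior, and consider trajectories in $\calB$. By \eqref{eq:onS}, the derivative $\dot s=2\re(v\herm f(v))/\norm\phi^2$ has the form
\begin{equation}
\label{eq:logistic}
 \dot s=2\eta\alpha\bigl[s(\rho-s)+r(v)\bigr],
\end{equation}
where $r$ is a polynomial in $\re v$ and $\im v$ that vanishes on $\calS$. If $M>0$ is a Lipschitz constant of $r$ on $\calB$, then $|r(v)|=|r(v)-r(v-Pv)|\le M\norm{Pv}$ on $\calB$.

Let $0<\varepsilon<\rho/2$, and suppose that at some time $t_0$
\begin{equation}
\label{eq:trigger}
 s(t_0)\ge\varepsilon\qquad\text{and}\qquad M\norm{Pv(t_0)}\le\varepsilon^2 .
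\end{equation}
By Step~1, $|r|\le\varepsilon^2$ from then on. The bracket in \eqref{eq:logistic} is therefore at least $\varepsilon(\rho-2\varepsilon)>0$ when $\varepsilon\le s\le\rho-\varepsilon$, and at most $-\varepsilon\rho<0$ when $s\ge\rho+\varepsilon$. So $s$ reaches $[\rho-\varepsilon,\rho+\varepsilon]$ in finite time and cannot leave it.

An initial state close enough to $\calT$ satisfies \eqref{eq:trigger} with $t_0=0$ and has $|s-\rho|\le\varepsilon$. Then $\norm{Pv}\le\varepsilon^2/M$ and $|s-\rho|\le\varepsilon$ for all $t\ge0$, which proves stability. Next, if $v(t)\not\to0$, then $\limsup s(t)>0$, so by Step~1 every small $\varepsilon$ admits a time $t_0$ as in \eqref{eq:trigger}. Hence $s\to\rho$ and $\norm{v}_{\calT}\to0$. As $\calB$ can be arbitrarily large, this covers all trajectories.

\emph{Step 3: Only a null set tends to $0$.} For two solutions $v$ and $\tilde v$, put
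\begin{equation*}
 d\coloneqq v-\tilde v,\qquad Q\coloneqq|\phi\trans d|^2-\norm{Pd}^2 .
\end{equation*}
Since $B\trans=B$, we have $\phi\trans B=(\lambda_1+\eta\alpha)\phi\trans$. Since $B\calS\subseteq\calS$, we have $PB=PBP$. With Lemma~\ref{lem:linear}, these identities yield
\begin{equation}
\label{eq:cone}
 \tfrac12\dot Q\ge\eta\alpha\rho\,|\phi\trans d|^2+\eta c\norm{Pd}^2-(\norm\phi^2+1)\norm d\,\norm{g(v)-g(\tilde v)}.
\end{equation}
By \eqref{eq:normal}, each $\phi_k^2$ has positive real part, so $\phi\trans\phi\ne0$. Hence $\phi\trans d$ and $Pd$ vanish together only for $d=0$, and the first two terms on the right of \eqref{eq:cone} are a positive definite quadratic form in $d$. Because $g$ is cubic, its Lipschitz constant on a ball centered at the origin tends to zero with the radius. We can thus choose such a closed ball $\calU$, disjoint from $\calT$, so that $\dot Q\ge0$ whenever $v,\tilde v\in\calU$.

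Let $\calZ$ be the closed set of initial states whose trajectories remain in $\calU$ for all $t\ge0$. These trajectories tend to $0$ by Step~2. For any two of them, $Q$ is nondecreasing with limit zero, so $Q(0)\le0$, that is,
\begin{equation*}
 |\phi\trans d(0)|\le\norm{Pd(0)}.
\end{equation*}
If $d(0)\in\calS$, both sides vanish, so $d(0)=0$. Therefore $\calZ$ meets each translate of $\calS$ in at most one point, and it is a null set by Fubini's theorem.

A trajectory that tends to $0$ lies in $\calZ$ at some integer time $n$. The time-$n$ flow map is a diffeomorphism onto an open set, so its preimage of $\calZ$ is null. The union of these preimages over $n$ is null, and by Step~2 every initial state outside it converges to $\calT$.
\end{proof}

\begin{remark}
The estimate \eqref{eq:decay} does not involve the amplitude errors, so no weight is needed to balance the two kinds of error. It also lets the single scalar $s$ replace the $N$ nodal amplitudes, and the value of $M$ never has to be computed. The longer route of \cite{Gross,He} does provide an explicit Lyapunov function, which is useful for adding line and inner-loop dynamics \cite{Gross,Subotic}. Like \cite[Thm.~2]{He}, our proof concerns the static network model only.
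\end{remark}

\section{Case Study}
\label{sec:case}

The following example is not needed for the proof. It illustrates the exceptional set and the meaning of $\lambda_2(L)$. Take a ring of eight converters with unit line reactances, $\varphi=\pi/2$, $K=0$, and $\eta=v_k^\star=1$. Then $A=j\omega_0I-L$, $\phi=\mathbf 1$, and $\rho=1$, and $L$ has the eigenvalues $\mu_m=2-2\cos(m\pi/4)$ for $m$ modulo $8$. With $\bar\delta=0$ and $\bar\gamma$ small, Theorem~\ref{thm:main} applies whenever $\alpha<\mu_1=2-\sqrt2$. The subspace defined by $v_{k+4}=-v_k$ is invariant and orthogonal to $\calS$, so by \eqref{eq:decay} all its trajectories collapse to the origin.

Now let $\alpha=2$, which is still below the second largest eigenvalue $2+\sqrt2$. The system has the twisted solution $v_k=2^{-1/4}e^{j(\omega_0t+k\pi/4)}$. Perturb it to $v_k(1+x_k)$ and linearize. The $m$th discrete Fourier coefficient of $x$ and the conjugate of the $(-m)$th then evolve with the matrix $-H_m$, where
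\begin{equation*}
 H_m=\sqrt2\begin{bmatrix}1&1\\1&1\end{bmatrix}+\begin{bmatrix}\mu_{1+m}-\mu_1&0\\0&\mu_{1-m}-\mu_1\end{bmatrix}.
\end{equation*}
For $m=\pm1$, the trace is positive and the determinant is $6-4\sqrt2>0$. For $m=\pm2,\pm3,4$, the diagonal summand is nonnegative and nonzero. Hence $H_m$ is positive definite for $m\ne0$, while $H_0$ has one positive eigenvalue and the zero eigenvalue of a common phase shift. The twisted solution is thus orbitally asymptotically stable, and its orbit attracts an open set. So the algebraic connectivity cannot be replaced by the second largest eigenvalue in Theorem~\ref{thm:main}.

\section{Conclusion}
\label{sec:conclusion}

Under Conditions~\ref{cond:spread}--\ref{cond:margin}, almost global stability of complex droop control on a static network follows from the three relations \eqref{eq:decay}, \eqref{eq:logistic}, and \eqref{eq:cone}. The consistency of the voltage setpoints is what makes $\calS$ invariant. Arbitrary voltage setpoints, which are not covered in \cite{He} either, would require a further idea.

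\section*{Appendix}

The two lemmas below take the place of \cite[Lemmas~1 and~2]{He}, whose proofs refer to \cite{Gross} and \cite{He-sync}.

\begin{lemma}
\label{lem:cubic}
For all $v,w\in\bbC^N$, we have $\re\bigl[(v-w)\herm(g(v)-g(w))\bigr]\ge0$.
\end{lemma}

\begin{proof}
On $\mathbb R^{2N}$, the map $g$ is the gradient of the convex function $\frac{\eta\alpha}4\sum_k|v_k|^4/v_k^{\star2}$, and hence is monotone.
\end{proof}

\begin{lemma}
\label{lem:linear}
Under Conditions~\ref{cond:spread}--\ref{cond:margin}, we have $\re(u\herm Bu)\le-\eta c\norm u^2$ for all $u\in\calS^\perp$.
\end{lemma}

\begin{proof}
Assume $\norm u=1$. Let $a\coloneqq\mathbf 1/\sqrt N$ and $\sigma\coloneqq(1-\bar\gamma)\cos(\bar\delta/2)$, so that $\sigma^2=\frac{1+\cos\bar\delta}2(1-\bar\gamma)^2$. Condition~\ref{cond:spread} and \eqref{eq:normal} give $\re\phi_k\ge\sigma\max_l|\phi_l|\ge\sigma\norm\phi/\sqrt N$, and summing over $k$ gives $|a\herm\phi|\ge\sigma\norm\phi$. Bessel's inequality for the orthonormal pair $u$, $\phi/\norm\phi$ now yields $|a\herm u|^2\le1-\sigma^2$. The real symmetric matrix $L$ satisfies $La=0$, and its other eigenvalues are at least $\lambda_2(L)>0$. Thus
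\begin{equation*}
 u\herm Lu\ge\lambda_2(L)\bigl(1-|a\herm u|^2\bigr)\ge\sigma^2\lambda_2(L).
\end{equation*}
Since $B\trans=B$, the Hermitian part of $B$ is its entrywise real part $\eta\bigl(\re(e^{j\varphi}K)+\alpha I-L\bigr)$. Consequently,
\begin{equation*}
 \re(u\herm Bu)\le\eta\Bigl(\max_k\re(e^{j\varphi}K_k)+\alpha-\sigma^2\lambda_2(L)\Bigr)=-\eta c.\qedhere
\end{equation*}
\end{proof}

\end{document}
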